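# Deciding whether a classification problem can be solved by "convex recursive deletion" (CoRD)

Claude

*Autonomous unpublished manuscript*

**Abstract**

A CoRD region is built from a nest of convex polytopes by alternately deleting and restoring them. Once the nest is known, a two-layer perceptron for the region can be written down directly. We determine how hard it is to tell whether a suitable nest exists. Let two classes in $\mathbf R^n$ be finite unions of convex polytopes given by rational inequalities, all other points being "don't care" points. We give an algorithm that decides whether some CoRD region contains the first class and avoids the second. For each fixed $n$ it runs in polynomial time, although even in the plane the nest may need exponentially many half-spaces.

When $n$ is part of the input, the problem is EXPTIME-complete, already for three convex polytopes against four. If these seven polytopes are replaced by convex semialgebraic sets, it is undecidable in dimension 14. Our algorithm also decides whether an inequality can be obtained by finitely many cutting planes from a given finite list of rational polyhedral disjunctions.

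## §1 Introduction

A *half-space* of $\mathbf R^n$ is a set $\{h\ge0\}$ or $\{h>0\}$, where $h$ is an affine function. We allow constant $h$, so $\emptyset$ and $\mathbf R^n$ are included. A threshold *neuron* tests membership in a half-space. A *two-layer perceptron* feeds the outputs of finitely many neurons to one further neuron. A *convex polytope* is a finite intersection of half-spaces. It may be unbounded or lower dimensional, and may contain only part of its boundary.

A *classification problem* consists of a *Black* set $B$ and a *White* set $W$, each given as a finite union of convex *pieces*. A region *solves* the problem if it contains $B$ and misses $W$. Except in Sections 2.6 and 2.7, the pieces are convex polytopes given by rational inequalities.

**CoRD separability**

Given convex polytopes $C_1\supset C_2\supset\dots\supset C_p$ with $p$ even, the set

$$S=(C_1\setminus C_2)\cup(C_3\setminus C_4)\cup\dots\cup(C_{p-1}\setminus C_p)\tag{1.1}$$

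is a *convex recursive deletion*, or CoRD, region. These are also the regions computed by decision lists of half-spaces [12]. Shonkwiler [19] proved that two-layer perceptrons implement them. Cabrelli, Molter and Shonkwiler [5] showed how to compute the weights directly from the nest.

Call a classification problem *separable* if a CoRD region solves it. These are the problems to which the method of [5] applies, and we ask how to recognize them.

Two disjoint finite sets are always separable. One alternates convex hulls,

$$C_1=\operatorname{conv}B,\qquad C_2=\operatorname{conv}(W\cap C_1),\qquad C_3=\operatorname{conv}(B\cap C_2),\ \dots,\tag{1.2}$$

until nothing remains; see [17], and [11] for a related method. For a polyhedral solid and its complement, non-termination of this process was studied in [20]. In the presence of don't care points the hulls may shrink forever without repeating, so running (1.2) does not decide separability. Known results on separation by a prescribed number of hyperplanes [13], and on obstructions to two-layer perceptrons in the plane [4], do not decide it either.

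The closest earlier work is in integer programming, where (1.2) is a case of sequential convexification [1]. Such processes may converge only in the limit [15], and a valid inequality may never be reached [7]. The inequalities reached in finitely many rounds have been characterized for families of lattice-free disjunctions that include all splits [2],[8]. We know of no earlier decision procedure for an arbitrary finite family of disjunctions, or even for two.

We prove three results.

1. Separability is decidable in time $s^{\operatorname{poly}(n)}$, where $s$ is the bit length of the input (Theorem 1).
2. With $n$ variable it is EXPTIME-complete, even for seven pieces (Theorem 2).
3. For convex semialgebraic pieces it is undecidable in $\mathbf R^{14}$ (Theorem 3).

Section 2 gives the algorithm, examples, proofs and lower bounds. Section 3 contains our conclusions.

## §2 The Decision Procedure

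Instead of following the hulls, we follow the inequalities that become valid on them. These form a convex cone, which in general is not closed. Its closure is easy to describe, but separability depends on which boundary points it contains. We show that each of its faces has a polyhedral closure, controlled by the faces above it. This lets us replace infinitely many rounds of (1.2) by one step, and only boundedly many such steps are needed.

### 2.1 *From nests to cones*

Let the pieces be $P_i$, $i\in I$, and let $I_1,\dots,I_r\subset I$ be *groups* of pieces. In a classification problem $r=2$, and the groups are the two colors. For general $r$, each group is a disjunction in the sense of cutting plane theory.

For half-spaces $H_1,\dots,H_m$, put $K_0=\mathbf R^n$ and $K_t=H_1\cap\dots\cap H_t$. The sequence is *legal* if for every $t$ there is a group $I_k$ such that

$$H_t\supset K_{t-1}\cap P_i\qquad\text{for all }i\in I_k.\tag{2.1}$$

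A half-space is *reachable* if it occurs in a legal sequence.

**Lemma 1.** *A classification problem, with pieces of any shape, is separable if and only if $\emptyset$ is reachable.*

*Proof.* Given a solution (1.1), list the half-spaces of $C_1$, then those of $C_2$, and so on, ending with $\emptyset$. Each set $K_{t-1}\setminus K_t$ lies in $S$ or in its complement, so it misses one color. This is (2.1).

Conversely, take a legal sequence ending with $\emptyset$. The union of those sets $K_{t-1}\setminus K_t$ that meet $B$ has the form (1.1), contains $B$ and misses $W$. ∎

We record strictness in an extra coordinate, as in [10]. Let $V$ be the space of pairs $(h,\tau)$ with $h$ affine and $\tau\in\mathbf R$, and put $d=\dim V=n+2$. The pair *represents* $\{h>0\}$ if $\tau>0$, and $\{h\ge0\}$ otherwise. A point lying in the half-spaces of two pairs lies in that of their sum. The pair $e=(0,1)$ represents $\emptyset$.

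By a *cone* we mean a convex cone containing $0$, not necessarily closed. We write $\operatorname{ri}$ for relative interior. A *cell* is the relative interior of a closed polyhedral cone.

Adjoin $1>0$ to the inequalities of $P_i$. Let $A_i$ be the cone generated by $(h,0)$ for each of these inequalities, together with $(h,1)$ for each strict one. For a subspace $M\subset V$, a set $T\subset I$ and a cone $Y\subset M$, define

$$\Gamma_k^{M,T}(Y)=M\cap\bigcap_{i\in I_k\cap T}(Y+A_i).\tag{2.2}$$

Call $Y$ *$(M,T)$-stable* if $\Gamma_k^{M,T}(Y)\subset Y$ for every $k$. Let $D(M,T)$ be the least such cone, and $E(M,T)$ its closure. Both increase when $M$ increases or $T$ decreases. We abbreviate $\Gamma_k=\Gamma_k^{V,I}$ and $D=D(V,I)$.

**Lemma 2.** *(a) If $e\in D+A_i$, then deleting $P_i$ does not change the reachable half-spaces.*

*(b) Suppose $e\notin D+A_i$ for every $i$. Then $\{h\ge0\}$ is reachable exactly when $(h,0)\in D$, and $\{h>0\}$ is reachable exactly when $(h,\tau)\in D$ for some $\tau>0$. Moreover, each $K_t$ of a legal sequence meets every piece.*

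*Proof.* Applying the operators $\Gamma_k$ cyclically to $\{0\}$ gives an increasing sequence of cones with union $D$. Hence each $y\in D$ is the last term of a finite sequence with the following property. For each term there is a group $I_k$ such that, for every $i\in I_k$, the term lies in $A_i$ or in an earlier term plus $A_i$. The half-spaces represented by this sequence are legal.

If $e\in y+A_i$, these half-spaces remove all of $P_i$. Any sequence that is legal without $P_i$ may then be appended to them. Deleting a piece also preserves legality, so (a) follows.

For (b) we use Motzkin's transposition theorem [18]. Consider a finite system of inequalities $h\ge0$ or $h>0$ that includes $1>0$. It is inconsistent exactly when some nonnegative combination of the left sides, with positive weight on a strict inequality, is zero. Consequently, if a consistent system implies $h\ge0$, then $h$ is a nonnegative combination of its left sides. If it implies $h>0$, a strict inequality can be given positive weight.

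Take a legal sequence. Assume inductively that each half-space before $H_t$ has $(h,0)\in D$, and also some $(h,\tau)\in D$ with $\tau>0$ if its inequality is strict. Each $K_{t-1}\cap P_i$ is nonempty, since otherwise $e\in D+A_i$. By (2.1), the function $h_t$ defining $H_t$ has $(h_t,0)\in D+A_i$ for all $i$ in some group. In the strict case, also $(h_t,\tau_i)\in D+A_i$ with $\tau_i>0$. By convexity the least $\tau_i$ serves for the whole group. Stability of $D$ completes the induction. ∎

Thus we repeatedly compute $D$ and delete a piece as in (a). *The problem is separable exactly when all the pieces are eventually deleted.* It remains to compute $D$.

### 2.2 *Cone construction algorithm*

A *face* of a cone $X$ is a subcone $F$ such that $x,x'\in X$ and $x+x'\in F$ imply $x,x'\in F$. We use the following standard facts [16, §§6, 18].

- Every face satisfies $F=X\cap\operatorname{span}F$.
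- The relative interiors of the faces partition $X$.
- The relative interior of a nonempty convex subset of $X$ lies in the relative interior of the least face containing it.

The algorithm stores finitely many cells $L_t$, and its current cone is $X=\sum_t(L_t\cup\{0\})$. Each face of $X$ is the corresponding sum over the cells it contains. So there are finitely many faces, and their closures are polyhedral.

We associate with each face $G$ an enlargement $L(G)$. For $i\in I$, let $G_i$ be the least face containing $X\cap(G-A_i)$. It contains $G$. Call $i$ *tight* at $G$ if $G_i=G$, and let $T(G)$ be the set of tight indices.

If $G\ne X$, let $G^+$ be a face of least dimension properly containing $G$. Ties are broken by comparing the reduced echelon forms of the spans. Let $F$ run over $G^+$ and the faces $G_i$ with $i\notin T(G)$. For each such $F$, let $\Phi_F$ be the face of $\overline F$ whose relative interior contains $\operatorname{ri}G$. Put

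$$M=\bigcap_F\operatorname{span}\Phi_F,\qquad\Omega=\bigcap_F\operatorname{ri}\Phi_F.$$

If $G=X$, put $M=\Omega=V$. In both cases $\Omega$ is open in $M$ and contains $\operatorname{ri}G$. Define

$$L(G)=\Omega\cap\operatorname{ri}E(M,T(G)).\tag{2.3}$$

Call $G$ *settled* if $L(G)=\operatorname{ri}G$.

Starting from $X=\{0\}$, apply the following rules for as long as possible.

**Rule 1:** If some face is unsettled, choose an unsettled face $G$ of largest dimension and add $L(G)$ to the list of cells.

**Rule 2:** If all faces are settled but some $\Gamma_k(X)$ contains a point $y\notin X$, add the open ray through $y$.

Rule 2 performs part of one round of (1.2). Rule 1 passes to a limit, but keeps only points that are reached in finite time.

### 2.3 *Examples*

Let $B=[1,R]^2\cup[-R,-1]^2$ for a positive integer $R$, and let $W$ be its reflection in a coordinate axis. The strips

$$|x_1-x_2|\le R-1,\qquad|x_1+x_2|\le R-3,\qquad|x_1-x_2|\le R-5,\ \dots$$

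give a legal sequence, so the problem is separable.

Say that a point has *level* $j$ if $\{|x_1|,|x_2|\}=\{1,j\}$. For $1\le j\le R-2$, each point of level $j$ lies between two points of level $j+2$ of the opposite color. For example, $(j,1)$ lies between $(j+2,-1)$ and $(-1,j+2)$. A legal sequence must therefore remove a point of level $j+2$ strictly before it removes any of level $j$. So at least $R/2$ half-spaces are needed to reach $\emptyset$, although the input has length $O(\log R)$.

Next let

$$B=\big((-2,-1)\times(0,1)\big)\cup\big((1,2)\times(-1,0)\big),$$

and let $W$ be its reflection in the horizontal axis. For $j\ge1$, the hull $C_{j+1}$ is the open parallelogram with vertices $(\pm2,0)$ and $\pm(1,(-1)^{j+1}3^{-j})$. Each $K_t$ of a legal sequence contains one of these hulls, so the problem is not separable. Yet the hulls never repeat, and their intersection misses both classes.

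The nonzero functions $h$ that are nonnegative on some hull are those for which $h(2,0)$ and $h(-2,0)$ are nonnegative and not both zero. Either of the missing boundary functions $\pm x_2$ would have led to a separation.

### 2.4 *Correctness of the construction algorithm*

In the next lemma $M$ and $T$ are fixed, and "stable" means $(M,T)$-stable. Put $U=\operatorname{span}D(M,T)$ and $E=E(M,T)$. Call a linear functional *admissible* if, for every $k$, it is nonnegative on $A_i\cap U$ for some $i\in I_k\cap T$. Part (b) is a dual analogue of the convergence result in [15]. The localized statement (c) is what justifies Rule 1.

**Lemma 3.** *(a) $U$ is the least stable subspace.*

*(b) $E=\{y\in U:\nu(y)\ge0\text{ for every admissible }\nu\}$. This cone is polyhedral and stable.*

*(c) Let $\Omega$ be convex, open in $M$, and invariant under positive scalars. Suppose a cone $Y$ meets $\Omega\cap E$ and satisfies*

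$$\Omega\cap\Gamma_k^{M,T}(Y\cap E)\subset Y\qquad\text{for all }k.$$

*Then $Y\supset\Omega\cap\operatorname{ri}E$.*

*Proof.* First let $Z\subset M$ be any cone that meets $\Omega$ and satisfies

$$\Omega\cap\Gamma_k^{M,T}(Z)\subset Z\qquad\text{for all }k.\tag{2.4}$$

We claim that $\operatorname{span}Z$ is stable. Choose $z\in\Omega\cap\operatorname{ri}Z$. If $y\in\Gamma_k^{M,T}(\operatorname{span}Z)$, write $y=z_i+a_i$ with $z_i\in\operatorname{span}Z$ and $a_i\in A_i$, for $i\in I_k\cap T$. For large $t$, all the points $tz+z_i$ lie in $Z$, and $tz+y\in\Omega$. By (2.4), $tz+y\in Z$, so $y\in\operatorname{span}Z$. This proves the claim. Taking $\Omega=M$ and $Z=D(M,T)$ gives (a).

Let $E'$ be the right side in (b). It is polyhedral, because the admissible functionals form a finite union of polyhedral cones. Let $y\in\Gamma_k^{M,T}(E')$. Then $y\in U$ by (a), so $y\in E'+(A_i\cap U)$ for every $i\in I_k\cap T$. Each admissible functional is nonnegative on one of these sets, so $y\in E'$. Thus $E'$ is stable and contains $D(M,T)$.

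We prove (c) with $E'$ in place of $E$. The cone $Z=Y\cap E'$ meets $\Omega$ and satisfies (2.4), so it spans $U$. Take interiors and boundaries in $U$. The open convex set $L=\Omega\cap\operatorname{int}E'$ meets $\operatorname{int}Z$. If $L\not\subset Z$, then $L$ meets the boundary of $Z$.

Points with a unique supporting hyperplane are dense in that boundary, by the almost everywhere differentiability of convex functions [16, Theorem 25.5]. Choose such a point $y\in L$. Let $\nu$ be its supporting functional, so that $\nu\ge0$ on $Z$ and $\nu(y)=0$.

Since $y\in\operatorname{int}E'$, the functional $\nu$ is not admissible. Hence, for some $k$, each $i\in I_k\cap T$ has a vector $a_i\in A_i\cap U$ with $\nu(a_i)<0$. Uniqueness of the supporting hyperplane gives $y-\varepsilon a_i\in\operatorname{int}Z$ for small $\varepsilon>0$. A whole neighborhood of $y$ therefore lies in $\Omega\cap\Gamma_k^{M,T}(Z)\subset Z$, a contradiction.

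Finally, the case $\Omega=M$, $Y=D(M,T)$ gives $\operatorname{ri}E'\subset D(M,T)\subset E'$. So $E'=E$, which proves (b) and (c). ∎

The algorithm will preserve the following property. Call $X$ *grounded* if

$$G\subset E(\operatorname{span}G,T(G))\qquad\text{for every face }G\text{ of }X.$$

The initial cone $\{0\}$ is grounded.

**Lemma 4.** *Let $X$ be grounded, and use the notation of (2.3).*

*(a) $L(G)$ is determined by any one point $g\in\operatorname{ri}G$ and the relative interiors of the faces of dimension greater than $\dim G$.*

*(b) $\Omega\subset G_i+A_i$ for every $i\notin T(G)$.*

*(c) $L(G)$ is a cell whose closure contains $G$. The face $G$ is settled exactly when $L(G)\subset X$.*

*Proof.* Suppose $g'-a\in X$ with $g'\in G$ and $a\in A_i$. For small $\varepsilon>0$,

$$g-\varepsilon a=(g-\varepsilon g')+\varepsilon(g'-a)\in X,$$

and any face containing this point contains $g'-a$. Thus $G_i$ is the least face containing the convex set $X\cap(g-A_i)$. Equivalently, it is the largest face whose relative interior meets $g-A_i$. The faces properly containing $G$ are those of greater dimension whose closures contain $g$. Each $\Phi_F$ is determined by $\overline F$ and $g$. This proves (a).

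For (b), choose $a\in A_i$ with $g-a\in\operatorname{ri}G_i$. If $y\in\Omega$, then $y-\varepsilon g\in\Phi_{G_i}\subset\overline{G_i}$ for small $\varepsilon>0$. Adding $\varepsilon(g-a)$ gives $y-\varepsilon a\in\operatorname{ri}G_i$.

For (c), groundedness and monotonicity give $G\subset E(M,T(G))$. So this cone meets $\Omega$, and $L(G)$ is a cell with closure $\overline\Omega\cap E(M,T(G))\supset G$.

We also have $X\cap M=G$. This is clear if $G=X$. Otherwise $X\cap\operatorname{span}\Phi_{G^+}=G^+\cap\Phi_{G^+}$ is a proper face of $G^+$ containing $G$, so it equals $G$. Consequently $L(G)\subset X$ implies $L(G)\subset G\subset\overline{L(G)}$, and hence $L(G)=\operatorname{ri}G$. The converse is immediate. ∎

**Lemma 5.** *Throughout the algorithm, $X$ is grounded and contained in $D$.*

*Proof.* Assume this for $X$, and let $X'=X+(L\cup\{0\})$ result from one step. Let $F$ be a face of $X'$, let $T'$ be its tight set in $X'$, and put $Y=E(\operatorname{span}F,T')$. We must show $F\subset Y$.

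The set $F\cap X$ is a face of $X$ at which every index of $T'$ is tight. By groundedness and monotonicity, $F\cap X\subset Y$. If $L\not\subset F$, then $F\subset X$ and we are done. Otherwise it suffices to show $L\subset Y$.

Under Rule 2, $L$ is the ray through some $y\in\Gamma_k(X)$. For $i\in I_k\cap T'$, tightness gives $y\in(F\cap X)+A_i\subset Y+A_i$. By Lemma 3(b), $Y$ is $(\operatorname{span}F,T')$-stable, so $y\in Y$.

Under Rule 1, $L=L(G)$. Write $T=T(G)$ and $E=E(M,T)$. Since $G+L\subset L\subset F$, we have $G\subset F\cap X\subset Y$. Thus $Y$ meets $\Omega\cap E$.

Let $y\in\Omega\cap\Gamma_k^{M,T}(Y\cap E)$. Then $y\in E\subset\operatorname{span}L\subset\operatorname{span}F$. Consider $i\in I_k\cap T'$.

- If $i\in T$, then $y\in Y+A_i$ by the choice of $y$.
- If $i\notin T$, tightness at $F$ gives $G_i\subset F\cap X\subset Y$. So $y\in Y+A_i$ by Lemma 4(b).

Stability gives $y\in Y$, and Lemma 3(c) yields $L\subset Y$. Hence $X'$ is grounded.

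Now repeat the arguments for the two rules with $D,V,I$ in place of $Y,\operatorname{span}F,T'$. The appeals to tightness are unnecessary because $X\subset D$. We obtain $L\subset D$. ∎

If the algorithm stops, then $X$ is $(V,I)$-stable and contained in $D$. Therefore $X=D$.

### 2.5 *Running time of the construction algorithm*

Call a quantity *moderate* if it is at most $s^{\operatorname{poly}(d)}$. We use three standard tools [3],[18].

- Linear programming, with strict inequalities allowed, takes polynomial time.
- A cone in $\mathbf R^d$ can be converted between generators and inequalities. From $m\ge2$ integer vectors with $\ell$-bit entries one obtains $(m+d)^{O(d)}$ vectors with $O(d^2\ell)$-bit entries.
- The cells of an arrangement of $m$ hyperplanes can be listed, with a point in each.

The last two operations take time $(m+d)^{O(d)}\ell^{O(1)}$.

**Lemma 6.** *There is a moderate number $\sigma$, independent of the number of steps already taken, with the following property. Suppose all faces of dimension greater than $j$ are settled. Then there are at most $\sigma$ faces $G$ of dimension at least $j$, and each of their cells $L(G)$ has a description of length at most $\sigma$.*

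*Proof.* Suppose $M$ is given by equations with $\ell$-bit coefficients. By Lemma 3(a), we find $U$ by starting from $\{0\}$ and repeatedly replacing $U$ by $\operatorname{span}\Gamma_k^{M,T}(U)$. There are at most $d$ proper enlargements. Each uses conversions nested to constant depth, after which we keep only a basis.

Admissibility of a functional depends only on its signs at the generators of the cones $A_i\cap U$. Listing the cells of the corresponding arrangement gives $E(M,T)$ by Lemma 3(b). It has a moderate number of constraints, whose coefficient lengths are at most a moderate multiple of $\ell$.

Now describe the cells $L(G)$ in order of decreasing dimension. Each face $F$ used in (2.3) is settled. Hence $\operatorname{ri}\Phi_F$ is described by the constraints of $L(F)$, with some changed to equations. At most $|I|+1$ faces $F$ occur. So each drop in dimension multiplies the number of constraints by at most $|I|+1$ and adds a moderate number. It multiplies their coefficient lengths by a moderate factor. There are at most $d$ drops, so all these descriptions are moderate.

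Finally, if $G\ne X$, then $G=X\cap\Psi$ for any facet $\Psi$ of $\overline{G^+}$ containing $G$. So each face in question is reached from $X$ by at most $d$ choices of a facet, each from a moderate list. ∎

**Theorem 1.** *For pieces that are rational convex polytopes in $\mathbf R^n$, the cone $D$ is a finite union of rational cells and can be computed in time $s^{\operatorname{poly}(n)}$. Within the same bound one can decide whether a given rational half-space is reachable. In particular, CoRD separability is decidable, and for each fixed $n$ it is decidable in polynomial time.*

*Proof.* Let $\mathcal F_j$ be the family of relative interiors of the faces of $X$ of dimension at least $j$. Let $N_j$ be the number of steps that change $\mathcal F_j$. Then $N_{d+1}=0$, and $N_0$ counts all steps. By Lemma 4(c), applying Rule 1 to a face of dimension at least $j$ changes $\mathcal F_j$.

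Consider a run of consecutive steps that leave $\mathcal F_{j+1}$ unchanged. By the priority in Rule 1 and by Lemma 4(a), all faces of dimension greater than $j$ are settled throughout the run.

Let $G$ be a $j$-dimensional face during this run. After a step, $\operatorname{ri}G$ lies in $\operatorname{ri}G'$ for some face $G'$ of the new cone. Since $\operatorname{ri}G$ misses every member of $\mathcal F_{j+1}$, we have $\dim G'=j$. Thus the $j$-dimensional faces persist, and we may identify them by their spans. By Lemma 4(a), $L(G')=L(G)$. By Lemma 4(c), once such a face is settled or has been treated by Rule 1, it remains settled with the same relative interior.

A step of the run that changes $\mathcal F_j$ must therefore either settle a $j$-dimensional face or create one. By Lemma 6, there are at most $2\sigma$ such steps in the run. Hence

$$N_j\le N_{j+1}+2\sigma(N_{j+1}+1),$$

and $N_0<(2\sigma+1)^{d+1}$. So the algorithm stops after a moderate number of steps.

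Each step takes moderate time. We list the faces in decreasing dimension, as in Lemma 6, until an unsettled one is found. The face $X\cap\Psi$ is generated by the stored cells lying in $\Psi$. The faces $G_i$ are found by linear programming, using the description in the proof of Lemma 4. Linear programming also tests whether the generators of $\overline{L(G)}$ lie in $\overline G$, that is, whether $G$ is settled. The cells $L(G)$ are computed afresh at each step, so their coefficient lengths do not accumulate.

For Rule 2, note that $\operatorname{ri}F+A_i$ is invariant under positive scalars and under addition of elements of $\overline F+A_i$. It is therefore a union of relative interiors of faces of $\overline F+A_i$. Form the arrangement of the hyperplanes describing all the cones $\overline F$ and $\overline F+A_i$. Since all faces are settled, its size and coefficient lengths are moderate, independently of the earlier steps. The cone $X$ and every $\Gamma_k(X)$ are unions of its cells. Testing one point in each cell finds a suitable $y$ if there is one.

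By Lemma 2, at most $|I|+1$ computations of $D$ decide reachability. Lemma 1 gives the last assertion. ∎

When the problem is separable, a network can also be produced. For each deletion in Lemma 2(a), iterate the operators $\Gamma_k$ until $e$ lies in the current cone plus $A_i$. The generators of the successive cones form a legal sequence. Lemma 1 turns the combined sequence into a nest, and [5] supplies the weights. By the first example of Section 2.3, this output need not have polynomial length.

### 2.6 *Optimality of the decision procedure*

**Theorem 2.** *When $n$ is part of the input, CoRD separability of rational polyhedral classes is EXPTIME-complete. This holds even for disjoint classes consisting of three Black and four White bounded open convex polytopes.*

By the time hierarchy theorem, no polynomial-time algorithm exists for this problem.

We first give a general construction. A *game* has a set of positions $c$, each with two successors $c^0,c^1$. Some positions are marked *accepting* and some *existential*. The *winning* positions form the least set that contains $c$ in each of these cases:

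- $c$ is accepting;
- both successors of $c$ are winning;
- $c$ is existential and one successor is winning.

All other positions are *losing*. Fix a starting position $c_*$.

Call the first coordinate of a vector in $\mathbf R^q$ its *mass*. A *model* of the game consists of the following data.

1. A closed cone $Q\subset\mathbf R^q$ whose nonzero members have positive mass, and for each position a vector $\phi(c)$ of mass 1 spanning an extreme ray of $Q$.
2. Closed subcones $Q_a$ and $Q_\exists$, containing $\phi(c)$ exactly when $c$ is accepting or existential, respectively.
3. Closed cones $R_0,R_1\subset Q\times Q$, consisting of pairs of equal mass, such that $(\phi(c),u)\in R_j$ exactly when $u=\phi(c^j)$.

Given a model, define six cones in $(\mathbf R^q)^3$:

$$\begin{aligned}
A_1&=Q\times0\times0,\\
A_2&=\{(2(a+v+v'),-v,-v'):a\in Q_a,\ v\in Q,\ v'\in Q_\exists\},\\
A_3&=\{(2(a+v+v'),-v,-v'):a\in Q_a,\ v\in Q_\exists,\ v'\in Q\},\\
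A_4&=0\times Q\times Q,\\
A_5&=\{(-u,2v,v'):(v,u)\in R_0,\ v'\in Q\},\\
A_6&=\{(-u,v,2v'):v\in Q,\ (v',u)\in R_1\}.
\end{aligned}$$

Let $\lambda$ be the vector whose inner product with a triple is its total mass. In each formula, the total mass is at least the mass of each parameter. Hence each $A_i$ is closed, and $\lambda$ is positive on $A_i\setminus\{0\}$.

Put $y_*=(\phi(c_*),0,0)$, and define open convex sets

$$\begin{aligned}
O_i&=\{x:\langle a,x\rangle>0\text{ for all }a\in A_i\setminus\{0\}\},\qquad1\le i\le6,\\
O_7&=\{x\in O_4:\langle y_*,x\rangle<0\}.
\end{aligned}$$

Let $J^{++},J^{+-},J^{-+},J^{--}$ be the open quadrants of $\mathbf R^2$. We use them in the familiar XOR pattern [4], which makes the classes disjoint:

$$\begin{aligned}
B&=(O_1\times J^{++})\cup\big((O_2\cup O_3)\times J^{--}\big),\\
W&=\big((O_4\cup O_5\cup O_6)\times J^{+-}\big)\cup(O_7\times J^{-+}).
\end{aligned}\tag{2.5}$$

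**Lemma 7.** *Problem (2.5) is separable if and only if $c_*$ is winning. This remains true after either or both of the following changes.*

*(i) Each $O_i$ is replaced by an open convex set in variables $(x,w_i)$ that is invariant under positive scalars and projects onto $O_i$. The block $w_i$ is unconstrained in the other six pieces.*

*(ii) Every piece is then intersected with the open cube $(-1,1)^n$.*

*Proof.* Suppose $c_*$ is winning. Say that $y$ is *obtained* when $\{\langle y,x\rangle\ge0\}$ has been appended to a legal sequence. If $Z$ is the cone of the vectors obtained so far, we may next obtain any member of

$$\bigcap_{i=1}^3(Z+A_i)\qquad\text{or}\qquad\bigcap_{i=4}^6(Z+A_i).\tag{2.6}$$

Here we use $O_7\subset O_4$.

From $(\phi(c^0),0,0)$ we obtain $(0,\phi(c),0)$. Indeed, the latter lies in $A_4\cap A_6$ and differs from half the former by a member of $A_5$. Similarly, from $(\phi(c^1),0,0)$ we obtain $(0,0,\phi(c))$.

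The first intersection in (2.6) contains $(\phi(c),0,0)$ outright if $c$ is accepting. It also contains this vector once both $(0,\phi(c),0)$ and $(0,0,\phi(c))$ have been obtained, or either one if $c$ is existential. By induction we obtain $y_*$. This removes the seventh piece. The two half-spaces defining $J^{+-}$ may now be appended, and they remove all Black points. So $\emptyset$ is reachable.

Suppose instead that $c_*$ is losing. Call a nonzero triple $(u,v,v')\in Q^3$ *bad* if all of the following hold:

- $u$ is zero or a multiple of $\phi(c)$ for some losing $c$;
- $v$ is zero or a multiple of $\phi(c)$ for some $c$ with $c^0$ losing;
- $v'$ is zero or a multiple of $\phi(c)$ for some $c$ with $c^1$ losing.

The three positions need not be related. By extremality, if a bad triple is a sum of two members of $Q^3$, then each is bad or zero. Hence the set $Y$ of triples in $Q^3$ that are not bad is a cone. It omits $y_*$. We claim that, for $Z=Y$, both sets in (2.6) lie in $Y$.

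Let $y$ belong to the first set. Then $y\in Y+A_1\subset Q^3$. Suppose $y$ is bad. Its summand in $Y$ must be zero, so $y=(t\phi(c),0,0)$ with $t>0$ and $c$ losing. One successor of $c$ is losing. Say it is $c^0$; the other case uses $A_3$ in place of $A_2$. Write

$$y=y'+(2(a+v+v'),-v,-v'),\qquad y'\in Y,$$

with the second term in $A_2$. By extremality, $a,v,v'$ and the first component of $y'$ are multiples of $\phi(c)$. We have $a=0$ because $c$ is not accepting. If $v'\ne0$, then $c$ is existential, so $c^1$ is also losing. Thus $y'$ is bad or zero, and hence zero. This gives $v=v'=0$ and $y=0$, a contradiction.

Let $y$ belong to the second set. Using $A_4$ in the same way, we find that $y\in Q^3$, and that a bad $y$ has first component zero. Suppose $y$ is bad. By symmetry, assume its second component is $t\phi(c)$ with $t>0$ and $c^0$ losing. Write

$$y=y'+(-u,2v,v'),\qquad y'\in Y,$$

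with the second term in $A_5$. Extremality gives $v=\mu\phi(c)$, and therefore $u=\mu\phi(c^0)$. The last two components of $y'$ are nonnegative multiples of those of $y$. Again $y'$ is bad or zero, and hence zero. Then $u=0$, so $\mu=0$ and $t=0$. This contradiction proves the claim.

Now take any legal sequence. We show by induction that each $H_t$ is nonempty and is defined by a function $\langle y_t,x\rangle+\kappa_t$ with $y_t\in Y$ and $\kappa_t\ge0$.

Let $Z\subset Y$ be generated by $y_1,\dots,y_{t-1}$, and let $O$ be the set of $x$ positive on $Z\setminus\{0\}$. Then $K_{t-1}$ contains every point whose $x$-coordinate lies in $O$. For $i\le6$, the cone $Z+A_i$ is closed, since $\lambda$ is positive on the nonzero members of both summands. The interior of its dual is $O\cap O_i$, which contains $\lambda$. Therefore

$$\langle y,x\rangle\ge0\text{ for all }x\in O\cap O_i\quad\Longleftrightarrow\quad y\in Z+A_i.\tag{2.7}$$

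Since $Z\subset Q^3$, the relation $y_*\in Z+A_4$ would force $y_*\in Z$. This is false, so (2.7) shows that $O\cap O_7$ is also nonempty.

The function defining $H_t$ is nonnegative on all points of one color with $x\in O$. For suitable fixed values of $x$, these points fill two opposite quadrants. So the function does not involve the last two coordinates. Under (i), each block $w_i$ is unconstrained in some piece of that color, so the function involves none of these blocks either. Scaling $x$ gives $\kappa_t\ge0$, and (2.7) places $y_t$ in one of the sets (2.6). Hence $y_t\in Y$. This completes the induction, and $\emptyset$ is not reachable.

For (ii), truncating the pieces clearly preserves separability. Conversely, take a legal sequence for the truncated pieces. Replace each half-space $H$ by

$$\{z:\varepsilon z\in H\text{ for all small }\varepsilon>0\},$$

which is $H$, $\emptyset$ or $\mathbf R^n$. The untruncated pieces are invariant under positive scalars, so the new sequence is legal for them. ∎

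*Proof of Theorem 2.* Membership in EXPTIME follows from Theorem 1. By [6], EXPTIME equals alternating polynomial space. It is therefore EXPTIME-hard to decide whether $c_*$ is winning when positions are $m$-bit strings and the two successors are computed by Boolean circuits. We may assume that two designated bits mark the accepting and the existential positions.

Take

$$Q=\{(t,z):0\le z_k\le t,\ 1\le k\le m\},\qquad\phi(c)=(1,c).$$

Let $Q_a$ and $Q_\exists$ be the faces on which the designated coordinates equal $t$.

To define $R_j$, use the standard linear description of a circuit, as in [9]. Give each wire a variable in $[0,t]$. A NOT gate imposes $g=t-a$. An AND gate imposes $g\le a$, $g\le b$ and $g\ge a+b-t$. Let $R_j$ consist of the feasible pairs $((t,\text{inputs}),(t,\text{outputs}))$ for the circuit computing $c^j$. Inputs in $\{0,t\}$ force the correct value on every wire, so this is a model.

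After introducing slack variables, each of the six cones has the form

$$A_i=\{\Pi_iz:z\ge0,\ \Theta_iz=0\},$$

with integer matrices constructible in polynomial time. Every variable is bounded by a multiple of the total mass, so a nonzero feasible $z$ has $\Pi_iz\ne0$. By Motzkin's theorem, $O_i$ is the projection of the open polytope

$$\{(x,w_i):\Pi_i^{\mathsf T}x+\Theta_i^{\mathsf T}w_i>0\}.$$

For $O_7$, use a fresh copy of the description of $O_4$ and add $\langle y_*,x\rangle<0$. Lemma 7, with both changes, completes the reduction. ∎

### 2.7 *Curved classes*

The restriction to polyhedral pieces in Theorem 1 cannot be removed.

**Theorem 3.** *CoRD separability is undecidable for semialgebraic classes in $\mathbf R^{14}$ defined over the rationals. This holds even for disjoint classes consisting of three Black and four White bounded open convex pieces.*

*Proof.* It is undecidable whether a two-counter machine started with empty counters halts [14]. Regard its configurations as positions, with both successors equal to the next configuration. Halting configurations are accepting and are their own successors. No position is existential. The start is then winning exactly when the machine halts.

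Encode state $k$ and counter values $a,b$ by the point $(2k+2^{-a},2^{-b})$. Put

$$\Delta_k=\{(2k+\alpha,\beta):\alpha,\beta\in[0,\tfrac12]\cup\{1\}\},\qquad\Delta=\bigcup_k\Delta_k.$$

An increment halves $\alpha$ or $\beta$, a decrement doubles it, and a zero test asks whether it equals 1. So one step of the machine extends to a map $f:\Delta\to\mathbf R^2$ that is affine on each component of the compact set $\Delta$.

Let $\phi(z)=(1,z,\|z\|^2)\in\mathbf R^4$. Let $Q$ be generated by $\phi(\Delta\cup f(\Delta))$, let $Q_a$ be generated by the sets $\phi(\Delta_k)$ for halting states $k$, and put $Q_\exists=\{0\}$. Let $R_0=R_1$ be generated by the pairs $(\phi(z),\phi(f(z)))$ with $z\in\Delta$.

These cones are closed, because their generating sets are compact and have constant positive mass. By strict convexity of $\|z\|^2$, a positive combination of vectors $\phi(z_l)$ is a multiple of $\phi(z)$ only if every $z_l$ equals $z$. The three requirements for a model follow.

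By Carathéodory's theorem and effective quantifier elimination [3], the sets $O_i$ are semialgebraic, and their descriptions can be computed from the machine. Lemma 7, with change (ii), gives a problem in dimension $3\cdot4+2=14$ that is separable exactly when the machine halts. ∎

## §3 Conclusions

We have given an algorithm that recognizes the rational polyhedral classification problems solvable by a CoRD region. It takes polynomial time in each fixed dimension, whether the alternating hulls stop quickly, stop after exponentially many rounds, or never stop. In variable dimension the problem is EXPTIME-complete, and for convex semialgebraic pieces it is undecidable in dimension 14.

These results concern CoRD regions, rather than all regions implemented by two-layer perceptrons. We have not determined the worst-case size of a smallest separating nest, nor the least dimension in which Theorem 3 holds.
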